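# A Short Proof of the Density Bound for Fractional Hitting Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional hitting sets sample a fraction $f$ of the $k$-mers of a sequence by keeping those whose minimizer has a small hash. Their central guarantee, due to Rouzé, Martayan, Marchet and Limasset, concerns a uniformly random sequence over $\sigma$ letters and a random hash function. With minimizers of length $m>(3+\varepsilon)\log_\sigma w$, where $w=k-m+1$, the expected density is at most $2f/(w+1)+o(1/w)$.

We give a self-contained proof in a few lines, using symmetry and the Cauchy–Schwarz inequality. When distinct $m$-mers with equal hashes are ordered at random, it yields the explicit bound $2f(1/w+\sigma^{-m})$ for all parameters, so that $3+\varepsilon$ can be lowered to $1+\varepsilon$. In the same model, we also strengthen the companion bounds for pairs of covered $k$-mers and for minimizers drawn from a fixed universal hitting set.

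**2012 ACM Subject Classification** Computational genomics

**Keywords and phrases** $k$-mer, minimizer, density, subsampling, fractional hitting set

## 1 Introduction

Large sequence collections are commonly compared through samples of their $k$-mers. Such a sample is cheap to store when its $k$-mers overlap, since a run of consecutive $k$-mers can be written as one string. Minimizers [3, 5] produce such runs: every $k$-mer selects its least $m$-mer, and neighboring $k$-mers tend to agree. The number of runs per position is the *density* of the scheme.

For a random order and $w$ $m$-mers per $k$-mer, the density is $2/(w+1)$ if repeated $m$-mers are ignored [5]. Zheng, Kingsford and Marçais [6] showed that, in a random sequence over $\sigma$ letters, repeats contribute only $o(1/w)$ when $m>(3+\varepsilon)\log_\sigma w$. Rouzé et al. [4] then discarded the minimizers whose hash exceeds a threshold, so that only a fraction $f$ of the $k$-mers is covered. Their main theorem [4, Theorem 11] bounds the density by $2f/(w+1)+o(1/w)$ under the same assumption. Its proof imports the estimate on repeats from [6], conditions on the number of small $m$-mers, evaluates a binomial sum, and approximates the result.

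We prove this theorem without any of those steps. The selection can only change when a $k$-mer selects a position at one of its ends. A $k$-mer with $D$ distinct $m$-mers selects any given position with probability at most $f/D$, and the mean of $1/D$ is at most $1/w+\sigma^{-m}$. These three facts are the whole proof, given in full as Lemma 4 and Theorem 5. The rest of the paper treats the companion statements of [4] and is not needed for the main theorem.

## 2 Preliminaries

Let $\Sigma$ be an alphabet of size $\sigma\ge2$, and let $w=k-m+1\ge 2$. The input sequence has independent uniform letters, and $x_i$ is its $m$-mer at position $i$. The *positions* of a $k$-mer are those of its $w$ $m$-mers.

The hashes $h(x)$, for $x\in\Sigma^m$, are independent, uniform in $[0,1)$, and independent of the sequence. Integer hashes are covered by Remark 6. As in [4, 6], probabilities are taken over both the sequence and $h$. Asymptotic notation refers to $w\to\infty$.

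### Small minimizers and super-$k$-mers

Positions are compared by the hash of their $m$-mer, and copies of the same $m$-mer are ordered from left to right.

► **Definition 1 (small minimizer).** *Fix $p\in(0,1]$. An $m$-mer is* small *if its hash is below $p$, and a $k$-mer is* covered *if it contains a small $m$-mer. A covered $k$-mer* selects *its least position. Other $k$-mers select nothing.*

A $k$-mer with $D\le w$ distinct $m$-mers is covered with probability
$$1-(1-p)^D\ \le\ 1-(1-p)^w\ =:\ f. \tag{1}$$
This $f$ is the covered fraction of [4].

► **Definition 2 (super-$k$-mer).** *The $k$-mers selecting a given position form a* super-$k$-mer*. It is* maximal *if there are $w$ of them.*

These $k$-mers are consecutive, because a position that is least in two $k$-mers is least in every $k$-mer between them.

### Density

► **Definition 3 (density).** *The density $d$ is the expected proportion of selected positions, in the limit of long sequences.*

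A *context* consists of two consecutive $k$-mers: $W_0$, with positions $0,\dots,w-1$, and $W_1$, with positions $1,\dots,w$. Counting each super-$k$-mer at its first $k$-mer gives
$$d=\mathbb P(W_1\text{ selects a position that }W_0\text{ does not select}). \tag{2}$$

## 3 Fractional Hitting Sets

### Density of small minimizers

We need one fact about the sequence.

► **Lemma 4.** *The number $D_n$ of distinct $m$-mers among $n$ consecutive ones satisfies*
$$\mathbb E[1/D_n]\le \frac1n+\sigma^{-m}.$$

**Proof.** The multiplicities of the $D_n$ distinct $m$-mers sum to $n$, and their squares sum to the number $Q$ of ordered pairs $(i,j)$ with $x_i=x_j$. By Cauchy–Schwarz, $1/D_n\le Q/n^2$.

For $i<j$, we have $\mathbb P(x_i=x_j)=\sigma^{-m}$ even if the two $m$-mers overlap: reading from left to right, each letter of $x_j$ must match a letter already read. Hence $\mathbb E[Q]\le n+n^2\sigma^{-m}$. ◀

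► **Theorem 5.** *In the model of Section 2, for all $m$, $w$ and $p$,*
$$d\le 2f\left(\frac1w+\frac1{\sigma^m}\right).$$
*In particular, if $w=o(\sigma^m)$, for instance if $m>(1+\varepsilon)\log_\sigma w$ with $\varepsilon>0$ fixed, then uniformly in $f$,*
$$d\le\frac{2f}{w+1}+o(1/w).$$

**Proof.** Suppose that the event in (2) occurs. The least position of the context is then small, so it is selected by each of $W_0,W_1$ that contains it. It therefore cannot lie in both. Thus $W_0$ selects its first position or $W_1$ selects its last.

Now fix a $k$-mer with $D$ distinct $m$-mers. It is covered with probability at most $f$, by (1). Given that it is covered, each of the $D$ $m$-mers is equally likely to be the least, by symmetry. So any given position is selected with probability at most $f/D$.

Averaging over the sequence gives $d\le 2f\,\mathbb E[1/D_w]$, and Lemma 4 yields the first bound. The second follows from $1/w=1/(w+1)+O(1/w^2)$. ◀

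This contains Theorem 11 of [4], which assumes $m>(3+\varepsilon)\log_\sigma w$.

For $f=1$, the explicit bound is within a factor $4$ of the truth for all parameters. Indeed $d\ge1/w$, and also $d\ge\sigma^{-m}$ because every occurrence of the least element of $\Sigma^m$ is selected. In particular, $1+\varepsilon$ cannot be replaced by a constant below $1$.

► **Remark 6 (integer hashes).** The integer hashes and threshold $t$ of [4] correspond to $\lfloor\sigma^m h\rfloor$ and $p=t/\sigma^m$. Our model orders distinct $m$-mers with the same integer hash at random. This matches the proofs of [4], where distinct small $m$-mers are equally likely to be least.

Under the original assumption $m>(3+\varepsilon)\log_\sigma w$, any other tie-breaking order, such as leftmost first, gives the same asymptotic bound. The choice matters only if the context contains both a small $m$-mer and two distinct colliding $m$-mers. A given pair collides with probability $\sigma^{-m}$, and conditioning on this leaves at most $w$ independent uniform hashes. Probabilities on a context therefore change by at most $\binom{w+1}{2}\sigma^{-m}f=o(f/w)$.

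### Restricted density

Theorem 12 of [4] concerns the covered part of the sequence. Its proof [4, Appendix C] conditions on both $k$-mers of a context being covered, so the quantity it bounds is
$$d_{\rm res}=\mathbb P(W_0,W_1\text{ select different positions}\mid W_0,W_1\text{ are covered}).$$
Put $g=f+(1-f)\ln(1-f)$, with $g=1$ when $f=1$. The same symmetry argument gives the following bound, proven in Appendix B.

► **Theorem 7 (restricted density).** *In the model of Section 2, if $w=o(\sigma^m)$, then uniformly in $f\in(0,1]$,*
$$d_{\rm res}\le\frac{2g}{f\,(w+1)}+o(1/w).$$

The bound of [4] has $f^2$ in place of $f$ in the denominator, and follows since $f\le1$. Note that $d_{\rm res}$ does not count the first super-$k$-mer of each covered stretch. It thus differs from $d/f$, which measures selected positions per covered $k$-mer.

### Maximal super-$k$-mers

When repeats are negligible, symmetry gives exact leading terms (see Appendix C).

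► **Property 8.** *Fix $f\in(0,1)$ and $\varepsilon>0$, and assume $m>(3+\varepsilon)\log_\sigma w$. The density $d$ and the expected number $d_{\max}$ of maximal super-$k$-mers per position satisfy*
$$d=\frac{f+g}{w}+o(1/w),\qquad d_{\max}=\frac{f(2-f)}{2w}+o(1/w).$$

This has two consequences for the statements of [4].

First, their Theorem 12 cannot be read as a bound on $d/f$. At $f=1/2$, the factor $(w+1)d/f$ tends to $2-\ln2\approx1.31$, whereas $2g/f^2\approx1.23$.

Second, we do not recover their Theorem 13 on the proportion of maximal super-$k$-mers. The formula given there tends to $1/(1+f)^2$, while $d_{\max}/d$ tends to $f(2-f)/(2(f+g))$. The two agree as $f\to0$ and as $f\to1$, but at $f=1/2$ they are about $0.44$ and $0.57$ respectively.

### Combining small minimizers with a universal hitting set

A *universal hitting set* (UHS) is a set $\mathcal U\subseteq\Sigma^m$ such that every $k$-mer contains one of its elements. Let each $k$-mer select the least of its positions that carry an element of $\mathcal U$, provided that this element is small. Write $d_{\mathcal U,p}$ for the resulting density, and $d_{\mathcal U}=d_{\mathcal U,1}$ for the density without a threshold.

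► **Theorem 9.** *In the model of Section 2, for all $m$, $w$ and $p$, and every UHS $\mathcal U$ fixed independently of $h$,*
$$d_{\mathcal U,p}\le f\cdot d_{\mathcal U}.$$

The proof is in Appendix D. This is Theorem 14 of [4] without its assumption on $m$ and without its $o(1/w)$ term.

## 4 Related work

The closest work is [4], together with the analysis of the case $f=1$ in [6] on which it builds. Our numbering and comparisons refer to the conference version of [4].

Each ingredient of our proof has a precedent. That a change of minimizer is caused by an end of the context goes back to [3, 5], and is formalized through *charged contexts* in [6]. The identity $\mathbb P(x_i=x_j)=\sigma^{-m}$ is used in [4, 6] within a union bound on repeats. The probability $1/D$ of being least among $D$ distinct items is the principle behind MinHash [1]. Golan and Shur [2, Lemma 1] apply it to contexts with repeats and no threshold, and derive an exact density formula for $w\le m$. Bounding the number of distinct values through the number of equal pairs is a standard use of Cauchy–Schwarz.

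The simplification comes from two choices.

- **Symmetry is applied to a single $k$-mer, given that it is covered.** The factor $f$ then appears by its definition. This removes the conditioning on the number of small $m$-mers, the binomial identity [4, Lemma 20], and the comparison of $1-(1-p)^{w+1}$ with $f$ [4, Lemma 16].
- **Repeats are absorbed into the mean of $1/D$.** This removes the split into contexts with and without repeats, and the imported estimate [4, Lemma 19]. It also reduces the cost of repeats from order $w^2\sigma^{-m}$ to $2f\sigma^{-m}$.

We are not aware of an earlier statement of the explicit bound of Theorem 5, even for $f=1$.

## 5 Conclusion

For random sequences and fully random hashes, the density bound for small minimizers follows from one symmetry and one inequality, and holds as soon as $w=o(\sigma^m)$.

The randomness of the sequence enters only through the expected number of equal pairs of $m$-mers in a $k$-mer. This number can be measured on real data, which suggests using the same argument to obtain guarantees for repetitive genomes.

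## A A useful lemma

Let $b$ be the probability that at least two of $w+1$ distinct $m$-mers are small:
$$b=1-(1-p)^{w+1}-(w+1)p(1-p)^w=f-(1-f)wp\ \le\ f.$$

► **Lemma 10.** $g\le b\le g\,(1+1/w)$.

**Proof.** If $f=1$, then $b=g=1$. Otherwise let $\lambda=-\ln(1-f)$, so that $g=f-(1-f)\lambda$ and $p=1-e^{-\lambda/w}$. Then $\lambda-\lambda^2/(2w)\le wp\le\lambda$, which gives
$$0\le b-g\le \frac{e^{-\lambda}\lambda^2}{2w}.$$
Finally, $g=e^{-\lambda}(e^\lambda-1-\lambda)\ge e^{-\lambda}\lambda^2/2$. ◀

## B Proof of Theorem 7

Let $C$ be the event that $W_0$ and $W_1$ are both covered. Let $A\subseteq C$ be the event that they also select different positions. On $A$, the least position of the context is $0$ or $w$, as in Theorem 5.

Fix a context with $D$ distinct $m$-mers. Let $R=1$ if $x_0$ occurs again in it, and $R=0$ otherwise. The event $A$ can occur in two ways.

- At least two distinct $m$-mers are small, and the least is $x_0$ or $x_w$. By symmetry, this has probability at most $2b/D$.
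- Only one distinct $m$-mer is small, and $W_0,W_1$ select different copies of it. The leftmost copy is the least position and lies in $W_0$, so it is at position $0$. This requires $R=1$, hence $D\le w$, and has probability at most $fR/D$.

Since $D\le w+1$,
$$\frac RD\le\frac R{w+1}+\left(\frac1D-\frac1{w+1}\right).$$
Together with $\mathbb E[R]\le w\sigma^{-m}$ and Lemma 4, this gives $\mathbb E[R/D]\le2\sigma^{-m}$. By Lemmas 4 and 10,
$$\mathbb P(A)\le 2b\left(\frac1{w+1}+\sigma^{-m}\right)+2f\sigma^{-m}\le\frac{2g}{w}+4f\sigma^{-m}.$$

The event $C$ holds as soon as one of the $w-1$ shared positions is small. By concavity, $1-(1-p)^s\ge fs/w$ for $1\le s\le w$. Jensen's inequality then gives
$$\mathbb P(C)\ge\frac fw\,\mathbb E[D_{w-1}]\ge\frac{f}{w\,\mathbb E[1/D_{w-1}]}.$$
Applying Lemma 4 again and using $g\le f$, we obtain
$$d_{\rm res}=\frac{\mathbb P(A)}{\mathbb P(C)}\le\left(\frac{2g}{fw}+\frac4{\sigma^m}\right)\left(\frac w{w-1}+\frac w{\sigma^m}\right)=\frac{2g}{f(w+1)}+o(1/w).$$
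◀

## C Proof of Property 8

Any $2w$ consecutive $m$-mers contain a repeat with probability at most $\binom{2w}2\sigma^{-m}=o(1/w)$. Up to this error, we may assume that all the $m$-mers involved are distinct.

The event in (2) then splits into two cases. If $W_0$ is not covered, it says that $x_w$ is small, and this case has probability $(1-f)p$. The case where $W_0$ is covered occurs exactly when at least two $m$-mers of the context are small and the least is at an end. This has probability $2b/(w+1)$.

As $w\to\infty$, we have $w(1-f)p\to f-g$, and $b\to g$ by Lemma 10. Hence $wd\to f+g$.

A position is selected by all $w$ $k$-mers containing it exactly when it is small and least among the $2w-1$ positions centered on it. By symmetry, this has probability
$$\frac{1-(1-p)^{2w-1}}{2w-1}=\frac{1-(1-f)^2}{2w}+o(1/w).$$
◀

## D Proof of Theorem 9

Formula (2) also holds for this scheme, for the same reason. Fix a context, and let $X$ be the set of elements of $\mathcal U$ occurring in $W_1$, so that $1\le|X|\le w$. Let $y$ be the least element of $X$, let $\mu=h(y)$, and let $j$ be the leftmost position of $y$ in $W_1$. By symmetry, $y$ is independent of $\mu$.

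Without a threshold, $W_1$ selects $j$. Let $N$ be the event that $W_0$, also without a threshold, does not select $j$. With the threshold, the event in (2) is $N\cap\{\mu<p\}$.

The event $N$ occurs exactly when $j=w$, or when $x_0\in\mathcal U$ and $h(x_0)\le\mu$. Therefore
$$\mathbb P(N\mid y,\mu)=\begin{cases}1&\text{if }j=w\text{ or }x_0=y,\\ \mu&\text{if }j<w\text{ and }x_0\in\mathcal U\setminus X,\\ 0&\text{otherwise.}\end{cases}$$
For each $y$, this is nondecreasing in $\mu$. Since $y$ and $\mu$ are independent, $\mathbb P(N\mid\mu<p)\le\mathbb P(N)$.

Moreover $\mathbb P(\mu<p)\le f$ by (1), so $\mathbb P(N\cap\{\mu<p\})\le f\,\mathbb P(N)$. Averaging over the context gives $d_{\mathcal U,p}\le f\,d_{\mathcal U}$. ◀
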